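# A SHARP RANK LAW FOR THE TRAJECTORIES OF FEDERATED AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace methods for federated learning rest on an empirical observation: the global updates of FedAvg lie close to a low-dimensional subspace. This paper proves this property and determines its worst-case extent.

Consider $T$ rounds of FedAvg with $\tau$ local steps of constant size $\eta\le 1/L$. The losses are $L$-smooth with negative curvature at most $\chi$, and clients and mini-batches are sampled without bias, independently across rounds. Let $K=\max\{1,\eta L\tau\}$, and let $\nu$ be the share of the update energy due to sampling noise. The share of the expected energy outside the top $R\le T/2$ principal components is
$$O\Big(K\Big[\frac{\log(T/R)+\eta\tau\chi T}{R}+\nu\Big]\Big),$$
whatever the dimension and the heterogeneity. Capped at one, this bound is attained up to a universal constant whenever $\eta L\tau\ge1$ and $T/R$ exceeds a universal constant.

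For convex losses without noise, when FedAvg has a fixed point, we also prove that training can be confined to a subspace of dimension $O(K\varepsilon^{-1}\log^4T)$, chosen in hindsight. The projected run reproduces every global model to within $\varepsilon$ times the initial distance to that fixed point.

## 1 INTRODUCTION

In federated learning (FL), clients train a shared model by repeatedly sending updates to a server (McMahan et al., 2017). These updates are as large as the model, so any redundancy among them is valuable. Experiments find a great deal: a few principal components carry most of the energy of a training run (Gur-Ari et al., 2018; Azam et al., 2022; Li et al., 2022).

*Federated Learning in Streaming Subspace* (FLSS; Anonymous) builds a protocol on this observation. It reports that 50 components account for about 82% of a 200-round ResNet-18 trajectory, and it projects local updates onto a subspace extracted from earlier global updates. Its convergence theorem assumes that this subspace contains the expected update. The theorem also involves the share $\rho_R$ of energy outside the top $R$ components, for which no bound is proved. Two questions remain: ❶ when and to what extent must the trajectory have low rank, and ❷ does a small subspace exist in which projected training follows the original run?

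For quadratic losses, the updates form a Krylov matrix, and linear algebra answers ❶. This argument does not extend to other losses, whose Hessians change along the run. Local steps add a second obstacle, because the FedAvg update need not be the gradient of any function (Charles & Rush, 2022).

Our starting point is that, on convex losses, *FedAvg must slow down in order to turn*. Over any interval of a noise-free run, the mean squared change of the update is at most $4K$ times the decrease of its squared norm. The total decrease is limited, so a few stored updates predict the others. Our contributions are as follows:

- We bound $\rho_R$ for FedAvg on smooth, weakly convex losses, allowing client sampling and mini-batches. No similarity between clients and no decay of Hessian eigenvalues is assumed.
- We prove a matching lower bound in all parameters simultaneously, for $\eta L\tau\ge1$ and $T/R$ above a constant. In the noise-free convex case, heterogeneity can multiply the rank by the number of local steps, up to logarithms.
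- For noise-free convex FedAvg with a fixed point, we construct in hindsight a subspace of dimension $O(K\varepsilon^{-1}\log^4T)$ in which projected training follows the whole run.

## 2 RELATED WORK

**Federated Learning.** Azam et al. (2022) ask whether gradient subspaces have low rank, support this by experiment, and recycle stored updates. The predictor in Section 3.3 is of their type. Recent analysis of shared projections assumes that the subspace covers part of the gradient, or keeps the uncovered part as a residual (Liu, 2026). Malinovsky et al. (2020) study local methods as fixed-point iterations, and Charles & Rush (2022) show that the resulting field can be non-conservative.

**Training in Tiny Subspace.** Li et al. (2022) retrain networks in subspaces extracted from a previous run, and Mao et al. (2024) observe low-dimensional trajectories across architectures. Theory is available for random walks (Antognini & Sohl-Dickstein, 2018) and for linear dynamics. In particular, the singular values of a Krylov matrix with a symmetric generator decay like $\exp(-cR/\log T)$ (Beckermann & Townsend, 2017). This is the closest earlier result, and our lower bound shows that its exponential decay fails for general convex losses. Gupta et al. (2021) bound the length of gradient trajectories. Xu et al. (2026) study the rank of weight-matrix updates within a layer, which differs from rank across time. We know of no earlier sharp bound on $\rho_R$ beyond linear dynamics, even for gradient descent.

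**Proof Techniques.** Summing convexity inequalities around a cycle, and building functions by interpolation, are standard devices (Rockafellar, 1970; Taylor et al., 2017). Lemma A.2.5 has a linear precursor for products of projections (Delyon & Delyon, 1999). Appendix C uses averages of an orbit, as in nonlinear ergodic theory (Baillon, 1975).

## 3 METHODOLOGY

### 3.1 PROBLEM STATEMENT

A *task* $\xi$ consists of a client and a list of $\tau$ mini-batch losses $f_{\xi,1},\dots,f_{\xi,\tau}$ on $\mathbb R^D$. There are finitely many tasks. From a global model $\mathbf w$, a task computes
$$\mathbf z_0=\mathbf w,\qquad \mathbf z_j=\mathbf z_{j-1}-\eta\nabla f_{\xi,j}(\mathbf z_{j-1}),\qquad S_\xi(\mathbf w)=\mathbf z_\tau .$$
In round $t$, the server uses a possibly random probability vector $p_t$:
$$\mathbf w_{t+1}=\sum_\xi p_{t,\xi}S_\xi(\mathbf w_t),\qquad \mathbf g_t=\mathbf w_{t+1}-\mathbf w_t .$$
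The initial model is deterministic. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf G_T=[\mathbf g_0,\dots,\mathbf g_{T-1}]$. Assume that the energy $\mathcal E=\sum_{t<T}\mathbb E\|\mathbf g_t\|^2$ is positive, and define
$$\rho_R=\frac{\mathbb E\sum_{r>R}\sigma_r^2}{\mathcal E},\qquad 
\nu=\frac{\sum_{t<T}\mathbb E\|\mathbf g_t-\mathbb E[\mathbf g_t\mid\mathbf w_t]\|^2}{\mathcal E}.$$
For a deterministic run, $\rho_R$ is the quantity in Proposition 3.4.1 of FLSS. With $L$ and $\chi$ as in Assumption 3.4.1 below, put
$$K=\max\{1,\eta L\tau\},\qquad b=\eta\chi\tau,\qquad \Lambda=K\Big[\frac{\log(T/R)+bT}{R}+\nu\Big].$$
Throughout, $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change between occurrences.

### 3.2 TURNING REQUIRES SLOWING DOWN

When $\chi=\nu=0$ and $\eta L\le1$, our main inequality reads
$$\frac1n\sum_{u=t}^{t+n-1}\|\mathbf g_u-\mathbf g_t\|^2\le 4K\big(\|\mathbf g_t\|^2-\|\mathbf g_{t+n}\|^2\big).\tag{1}$$
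The factor $4K$ does not grow with $n$. Summing the usual one-step estimate would lose a factor $n$.

To avoid this loss, we use the sum of the local training losses as an approximate potential. Its defect around a closed path is a bilinear expression in the local gradients. The movement of those gradients is in turn controlled by the decrease of $\|\mathbf g_t\|^2$.

### 3.3 STREAMING SUBSPACE

Inequality (1) suggests storing updates at intervals proportional to the elapsed time. Negative curvature caps the intervals, and a random offset protects against noise. The following procedure observes the run without changing it. We read $1/0$ as $\infty$.

---

**Algorithm 1** Scheduled Streaming Subspace

**Input:** $T$, $R$, $b$.

1. Set $t_0=\lfloor R/2\rfloor$. For $t<t_0$, set $t^-=t$.
2. Set $N_l=\lfloor\min\{t_l/4,\,1/(24b)\}\rfloor$ and $t_{l+1}=t_l+N_l$. Let $W_l=[t_l,t_{l+1})\cap[0,T)$, and let $J$ be the number of nonempty windows $W_l$.
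3. Set $m=\lfloor R/(4J)\rfloor$ and $n_l=\lceil N_l/m\rceil$.
4. For each window, draw a uniform residue class modulo $n_l$, independently of training. For $t\in W_l$, let $t^-$ be the last round $\le t$ in that class.
5. Store each $\mathbf g_{t^-}$ when it occurs.

**Output:** at each round, the span of the updates stored so far.

---

### 3.4 THEORETICAL ANALYSIS

**Assumption 3.4.1** *Every loss $f$ is differentiable, and both $\frac L2\|\cdot\|^2-f$ and $f+\frac\chi2\|\cdot\|^2$ are convex, where $0\le\chi\le L$. The step size satisfies $0<\eta\le1/L$.*

**Assumption 3.4.2** *The vectors $p_0,p_1,\dots$ are independent and have a common mean $\bar p$.*

These assumptions cover full participation, uniform client sampling, and mini-batches drawn afresh in each round. Gradient descent and SGD are the case $\tau=1$. We write $S=\sum_\xi\bar p_\xi S_\xi$ for the mean round map.

**Theorem 3.4.1 (Rank law)** *Under Assumptions 3.4.1 and 3.4.2, for $1\le R\le T/2$,*
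$$\rho_R\le C\Lambda .$$
*If $\Lambda\le c$, then Algorithm 1 is well defined, stores at most $R$ updates, and satisfies $\sum_{t<T}\mathbb E\|\mathbf g_t-\mathbf g_{t^-}\|^2\le C\Lambda\mathcal E$. The proof is in Appendix A.4.*

**Theorem 3.4.2 (Sharpness)** *Let $\eta L\le1\le\eta L\tau$, $0\le\chi\le L$, $\nu\in[0,1]$, $R\ge1$ and $T\ge C_0R$. In some finite dimension there is an instance that satisfies both assumptions, has noise share at most $\nu$, and has*
$$\rho_R\ge c\min\{1,\Lambda\}.$$
*For $\nu=0$, two equally weighted clients using full gradients suffice. The proof is in Appendix B.*

Rank therefore has three sources: the number of time scales, negative curvature, and noise. In the worst case, local training multiplies each by $K$. Moreover, when $\Lambda\le c$, principal components computed in hindsight improve on the worst-case guarantee of Algorithm 1 by only a constant factor.

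In the convex case we can also control every individual update.

**Corollary 3.4.1** *Suppose both assumptions hold, $\chi=\nu=0$, $\mathbf g_{T-1}\ne0$ and $\varepsilon\in(0,1)$. Start from the zero subspace, and add $\mathbf g_t$ whenever its distance to the current subspace exceeds $\varepsilon\|\mathbf g_t\|$. The final dimension is at most*
$$(2+\log_2T)\Big(1+\frac{96K}{\varepsilon^2}\log\frac{\|\mathbf g_0\|}{\|\mathbf g_{T-1}\|}\Big).$$
*The proof is in Appendix A.5.*

These results describe an unmodified run. In subspace training, projection errors change all later updates. The next theorem accounts for this feedback.

**Theorem 3.4.3 (Training in a subspace)** *Suppose both assumptions hold, $\chi=0$, $p_t=\bar p$, and $S$ has a fixed point $\mathbf w^\circ$. For $T\ge2$ and $\varepsilon\in(0,1)$, there is a matrix $\mathbf P$ with at most $CK\varepsilon^{-1}\log^4T$ orthonormal columns such that the projected run*
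$$\mathbf x_0=\mathbf w_0,\qquad \mathbf x_{t+1}=\mathbf x_t+\mathbf P\sum_\xi\bar p_\xi\,\mathbf P^{\mathsf T}\big(S_\xi(\mathbf x_t)-\mathbf x_t\big)$$
*satisfies $\|\mathbf x_t-\mathbf w_t\|\le\varepsilon\|\mathbf w_0-\mathbf w^\circ\|$ for all $t\le T$. The proof is in Appendix C.*

This iteration is FLSS with a fixed subspace. The matrix $\mathbf P$ is built from the unprojected run. The point $\mathbf w^\circ$ need not minimize the average loss.

## 4 CONSEQUENCES

### 4.1 HETEROGENEITY

The factor $K$ disappears when all clients share one convex loss.

**Proposition 4.1.1** *If every $f_{\xi,j}$ is the same convex $L$-smooth function and $\eta\le1/L$, then $\rho_{R+1}\le C\log(\tau T)/R$ for $1\le R\le(T-1)/2$. The proof is in Appendix A.6.*

Take $\eta=1/L$ and a large $T\ge\tau^2$. To bring $\rho_R$ below a sufficiently small constant, identical clients need $O(\log T)$ directions. By Theorem 3.4.2, two heterogeneous convex clients can need $\Omega(\tau\log T)$.

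### 4.2 NEURAL NETWORKS

Consider $h(\mathbf w;\mathbf x)=M^{-1/2}\sum_{k=1}^M s_k\varphi(\langle\mathbf w^{(k)},\mathbf x\rangle)$ with fixed signs $s_k$, inputs $\|\mathbf x\|\le1$, and $|\varphi'|,|\varphi''|\le1$. Let the loss $\ell$ satisfy $|\ell'|\le1$ and $0\le\ell''\le1$.

The Hessian of a sample loss is $\ell''\nabla h\nabla h^{\mathsf T}+\ell'\nabla^2h$, where $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le M^{-1/2}$ (cf. Richards & Kuzborskij, 2021). Thus $L=2$ and $\chi=M^{-1/2}$ are valid everywhere. For $\eta\le1/2$, $R\le T/2$, any initialization and any division of the data, Theorem 3.4.1 gives
$$\rho_R\le C(1+\eta\tau)\Big[\frac{\log(T/R)+\eta\tau T/\sqrt M}{R}+\nu\Big].$$

### 4.3 COMMUNICATION

A good subspace can be expensive to discover. Take $\tau=1$, $\mathbf w_0=0$, and a long truncation of the tridiagonal quadratic of Nesterov (2004, Theorem 2.1.13), with large condition number $\kappa$.

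A protocol that projects onto the span of the full updates sent so far gains at most one coordinate per full round. It therefore needs $\Omega(\sqrt\kappa)$ full rounds to halve the distance to the minimizer, however many projected rounds it runs. Yet Theorem 3.4.3, with $T=O(\kappa)$, supplies a sufficient subspace of dimension $O(\log^4\kappa)$. An observed low-rank trajectory thus does not imply that few full rounds suffice.

## 5 CONCLUSION

We determined the worst-case spectral tail of constant-step FedAvg on smooth, weakly convex losses, up to universal constants in the stated range. For convex losses without noise, low rank follows from the dynamics alone. If a fixed point exists, projected training can follow the run in a small subspace.

The constants are not optimized, and the bounds do not predict the percentages measured in short runs of deep networks. The noise-free lower bound uses large gradient dissimilarity. The sharp law under bounded dissimilarity remains open.

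## A UPPER BOUNDS ON THE RANK

### A.1 NOTATION

If $\eta L\tau<1$, enlarge $L$ to $1/(\eta\tau)$. Then replace each loss $f$ by $\eta f$. The step size becomes one, and the curvature lies between $-\zeta$ and $q$, where
$$q=K/\tau\le1,\qquad \zeta=b/\tau\le q.$$

For local runs started at $\mathbf w$, put $\mathbf r_{\xi,j}=\nabla f_{\xi,j}(\mathbf z_{j-1})$ and collect these vectors in an array $\mathbf r(\mathbf w)$. Define
$$\|\mathbf r\|^2=\sum_\xi\bar p_\xi\sum_j\|\mathbf r_{\xi,j}\|^2,\qquad 
B(\mathbf r,\mathbf s)=\sum_\xi\bar p_\xi\sum_{j'<j}\langle\mathbf r_{\xi,j},\mathbf s_{\xi,j'}\rangle,$$
$$\Phi(\mathbf w)=\sum_\xi\bar p_\xi\sum_jf_{\xi,j}(\mathbf z_{j-1}),\qquad 
\bar{\mathbf g}(\mathbf w)=S(\mathbf w)-\mathbf w=-\sum_\xi\bar p_\xi\sum_j\mathbf r_{\xi,j}.$$
By Cauchy–Schwarz,
$$|B(\mathbf r,\mathbf s)|\le\tau\|\mathbf r\|\|\mathbf s\|,\qquad 
\|\bar{\mathbf g}(\mathbf w)-\bar{\mathbf g}(\mathbf w')\|^2\le\tau\|\mathbf r(\mathbf w)-\mathbf r(\mathbf w')\|^2.\tag{2}$$

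A *noise-free run* is a sequence $\mathbf y_{u+1}=S(\mathbf y_u)$. For such a run, write
$$\mathbf h_u=\mathbf y_{u+1}-\mathbf y_u,\qquad a_u=\|\mathbf h_u\|^2,\qquad \delta_u=e^{4b}a_u-a_{u+1}.$$
For the actual run, write $v_u=\mathbb E\|\mathbf g_u-\bar{\mathbf g}(\mathbf w_u)\|^2$.

Finally, $\mathrm{Tail}_R(\mathbf M)=\sum_{r>R}\sigma_r(\mathbf M)^2$ is the squared Frobenius distance from $\mathbf M$ to the matrices of rank at most $R$.

### A.2 KEY LEMMAS

**Lemma A.2.1** *For all $\mathbf w,\mathbf w'$,*
$$\|S(\mathbf w')-S(\mathbf w)\|^2+\tfrac1q\|\mathbf r(\mathbf w')-\mathbf r(\mathbf w)\|^2\le e^{4b}\|\mathbf w'-\mathbf w\|^2 .$$

**Lemma A.2.2** *If $b\le1/24$, then for all $\mathbf w,\mathbf w'$,*
$$\Phi(\mathbf w')\ge\Phi(\mathbf w)-\langle\bar{\mathbf g}(\mathbf w),\mathbf w'-\mathbf w\rangle-B\big(\mathbf r(\mathbf w),\mathbf r(\mathbf w')-\mathbf r(\mathbf w)\big)-b\|\mathbf w'-\mathbf w\|^2 .$$

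**Lemma A.2.3** *If $b\le1/24$, every noise-free run satisfies $\delta_u\ge0$ and*
$$\sum_{u=t}^{t+n-1}\|\mathbf h_u-\mathbf h_t\|^2\le4n\sum_{u=t}^{t+n-1}(K\delta_u+ba_u).$$
*For $b=0$, this is (1).*

**Lemma A.2.4** *Let $I=[s,s')$ with $e^{4b(s'-s)}\le2$. Start a noise-free run at $\mathbf y_s=\mathbf w_s$. Then*
$$\sum_{u\in I}\mathbb E\|\mathbf g_u-\mathbf h_u\|^2\le3K\sum_{u\in I}v_u .$$

**Lemma A.2.5** *If $b=0$ and $S(\mathbf w^\circ)=\mathbf w^\circ$, every noise-free run satisfies $\|\mathbf h_t\|\le200K\|\mathbf y_0-\mathbf w^\circ\|/t$ for $t\ge1$.*

### A.3 PROOFS OF THE LEMMAS

**Proof of Lemma A.2.1.** Consider one local step from two points. Let $\Delta\mathbf z$ and $\Delta\mathbf r$ be the differences of the points and of their gradients. The function $f+\frac\zeta2\|\cdot\|^2$ is convex and $(q+\zeta)$-smooth. Cocoercivity and monotonicity of its gradient give
$$\langle\Delta\mathbf r+\zeta\Delta\mathbf z,\;q\Delta\mathbf z-\Delta\mathbf r\rangle\ge0,\qquad\langle\Delta\mathbf r,\Delta\mathbf z\rangle\ge-\zeta\|\Delta\mathbf z\|^2 .$$
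Since $\zeta\le q$, these imply $\langle\Delta\mathbf r,\Delta\mathbf z\rangle\ge\frac1q\|\Delta\mathbf r\|^2-2\zeta\|\Delta\mathbf z\|^2$. Since $q\le1$,
$$\|\Delta\mathbf z-\Delta\mathbf r\|^2+\tfrac1q\|\Delta\mathbf r\|^2\le(1+4\zeta)\|\Delta\mathbf z\|^2 .$$
Induction yields
$$\|\Delta\mathbf z_j\|^2+\tfrac1q\sum_{j'\le j}\|\Delta\mathbf r_{j'}\|^2\le(1+4\zeta)^j\|\mathbf w'-\mathbf w\|^2.\tag{3}$$
Take $j=\tau$, average over tasks, and apply Jensen's inequality. ∎

**Proof of Lemma A.2.2.** Weak convexity gives
$$f_{\xi,j}(\mathbf z'_{j-1})\ge f_{\xi,j}(\mathbf z_{j-1})+\langle\mathbf r_{\xi,j},\Delta\mathbf z_{j-1}\rangle-\tfrac\zeta2\|\Delta\mathbf z_{j-1}\|^2 .$$
In the inner product, substitute $\Delta\mathbf z_{j-1}=\mathbf w'-\mathbf w-\sum_{j'<j}\Delta\mathbf r_{j'}$. In the last term, use $\|\Delta\mathbf z_{j-1}\|^2\le2\|\mathbf w'-\mathbf w\|^2$, which follows from (3). Sum over $j$ and average over tasks. ∎

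**Proof of Lemma A.2.3.** Take $t=0$ and write $\mathbf r^u=\mathbf r(\mathbf y_u)$. All sums run over $0\le u<n$. Since $\mathbf h_{u+1}=S(\mathbf y_{u+1})-S(\mathbf y_u)$, Lemma A.2.1 and (2) give
$$\|\mathbf h_{u+1}-\mathbf h_u\|^2\le\tau\|\mathbf r^{u+1}-\mathbf r^u\|^2\le K\delta_u.\tag{4}$$
Add Lemma A.2.2 along the cycle $\mathbf y_0\to\mathbf y_n\to\mathbf y_{n-1}\to\dots\to\mathbf y_0$. The values of $\Phi$ cancel, leaving
$$\sum\langle\mathbf h_{u+1}-\mathbf h_0,\mathbf h_u\rangle\le-\sum B(\mathbf r^{u+1}-\mathbf r^0,\mathbf r^{u+1}-\mathbf r^u)+b\Big\|\sum\mathbf h_u\Big\|^2+b\sum a_u .$$
By (2) and (4), the right side is at most
$$\tau\Big(\sum\|\mathbf r^{u+1}-\mathbf r^u\|\Big)^2+2bn\sum a_u\le Kn\sum\delta_u+2bn\sum a_u .$$
On the left side, use the identity
$$2\langle\mathbf h_{u+1}-\mathbf h_0,\mathbf h_u\rangle=\|\mathbf h_u-\mathbf h_0\|^2-\|\mathbf h_{u+1}-\mathbf h_u\|^2-(a_0-a_{u+1}).$$
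Each difference $a_0-a_{u+1}$ is at most $\delta_0+\dots+\delta_{n-1}$. Together with (4), this gives
$$\sum\|\mathbf h_u-\mathbf h_0\|^2\le(n+K+2Kn)\sum\delta_u+4bn\sum a_u .$$
Finally, $n+K+2Kn\le4Kn$. ∎

**Proof of Lemma A.2.4.** Put $D_u=\mathbb E\|\mathbf w_u-\mathbf y_u\|^2$, so that $D_s=0$. The noise has conditional mean zero. Hence Lemma A.2.1 and (2) give
$$D_{u+1}\le e^{4b}D_u-\tfrac1K\mathbb E\|\bar{\mathbf g}(\mathbf w_u)-\mathbf h_u\|^2+v_u .$$
Multiply by $e^{-4b(u+1-s)}\in[\frac12,1]$ and sum to obtain
$$\sum_I\mathbb E\|\bar{\mathbf g}(\mathbf w_u)-\mathbf h_u\|^2\le2K\sum_Iv_u.$$
The claim follows from $\mathbb E\|\mathbf g_u-\mathbf h_u\|^2=\mathbb E\|\bar{\mathbf g}(\mathbf w_u)-\mathbf h_u\|^2+v_u$. ∎

**Proof of Lemma A.2.5.** Put $\Delta_0=\|\mathbf y_0-\mathbf w^\circ\|$. The map $S$ is nonexpansive, so $a_t$ is nonincreasing and the run has diameter at most $2\Delta_0$.

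If $\mathbf h_t\ne0$, take $n=\lceil4\Delta_0/\|\mathbf h_t\|\rceil\le6\Delta_0/\|\mathbf h_t\|$. The mean of $\mathbf h_t,\dots,\mathbf h_{t+n-1}$ has norm at most $\|\mathbf h_t\|/2$. Jensen's inequality and (1) give $a_t/4\le4K(a_t-a_{t+n})$. Therefore
$$\frac1{\|\mathbf h_{t+n}\|}\ge\frac{1+1/(32K)}{\|\mathbf h_t\|}\ge\frac1{\|\mathbf h_t\|}+\frac n{192K\Delta_0}.$$
Iterating from time zero produces times $s$ with $s\le192K\Delta_0/\|\mathbf h_s\|$. Every $t$ with $\mathbf h_t\neq0$ lies between one such $s$ and the next. Thus $t\le198K\Delta_0/\|\mathbf h_s\|\le198K\Delta_0/\|\mathbf h_t\|$. ∎

### A.4 PROOF OF THEOREM 3.4.1

Since $\rho_R\le1$, we may assume $\Lambda\le c$. For small $c$, this implies $b\le1/24$ and $t_0\ge4$.

**The schedule.** Every window has $N_l\ge t_l/8$ or $N_l\ge1/(48b)$. Hence $J\le C(\log(T/R)+bT)$. For small $c$, we obtain
$$m\ge1,\qquad K/m\le8KJ/R\le C\Lambda\le1.\tag{5}$$
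Each window stores at most $m+1$ updates. The total is at most $R/2+2Jm\le R$.

Let $W_l^+=[t_l-2N_l,t_l)\cup W_l$. We claim that each round $u$ lies in at most nine of these sets. At most one window contains $u$. Among the indices with $u<t_l\le u+2N_l$, let $l'$ be the first and $l''$ the last. Then $t_{l''}\le2u<2t_{l'}$, so $N_{l''}\le4N_{l'}$. The lengths are nondecreasing, so
$$(l''-l')N_{l'}\le t_{l''}-t_{l'}<2N_{l''}\le8N_{l'}.$$
There are thus at most eight such indices.

**One window.** Fix $l$ and drop it from $W,W^+,N,n$. If $n=1$, the prediction error is zero. Otherwise $n/N\le2/m$.

Start a noise-free run at the actual model in the first round of $W^+$. Set
$$A=\sum_{W^+}a_u,\qquad\mathcal E^+=\sum_{W^+}\mathbb E\|\mathbf g_u\|^2,\qquad\mathcal V^+=\sum_{W^+}v_u .$$
Since $12bN\le1/2$, Lemma A.2.4 applies on $W^+$. In particular, $\mathbb EA\le2\mathcal E^++6K\mathcal V^+$.

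Let $s=t_l^-$. The $N$ rounds preceding $s$ lie in $W^+$, and $a_s\le2a_u$ for each of them because $\delta_u\ge0$. Also $e^{4b}-1\le8b\le2/N$. Telescoping gives
$$\sum_{u\in W^+,\,u\ge s}\delta_u\le a_s+(e^{4b}-1)\sum_{u\in W^+,\,u\ge s}a_u\le\frac{2A}N .$$
Apply Lemma A.2.3 between consecutive stored rounds, ending the last block at the end of $W$:
$$\sum_{u\in W}\|\mathbf h_u-\mathbf h_{u^-}\|^2\le\Big(\frac{8Kn}N+4bn\Big)A\le\frac{18K}mA.\tag{6}$$
Next,
$$\|\mathbf g_u-\mathbf g_{u^-}\|^2\le3\|\mathbf g_u-\mathbf h_u\|^2+3\|\mathbf h_u-\mathbf h_{u^-}\|^2+3\|\mathbf h_{u^-}-\mathbf g_{u^-}\|^2 .$$
A given round belongs to the chosen residue class with probability $1/n$, and then serves as $u^-$ at most $n$ times. Lemma A.2.4 therefore bounds the expected sums of both the first and the third term. With (5) and (6),
$$\sum_{u\in W}\mathbb E\|\mathbf g_u-\mathbf g_{u^-}\|^2\le C\Big(\frac Km\mathcal E^++K\mathcal V^+\Big).$$

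**Summation.** Sum over windows, using the bounded overlap and (5). The total is at most $C\Lambda\mathcal E$. The matrix with columns $\mathbf g_{t^-}$ has rank at most $R$, so the same quantity bounds $\mathbb E\,\mathrm{Tail}_R(\mathbf G_T)$. ∎

### A.5 PROOF OF COROLLARY 3.4.1

Here $a_u=\|\mathbf g_u\|^2$ is nonincreasing. Put $\gamma=\varepsilon^2/(24K)$, and group the rounds into intervals according to $\lfloor\log_{1+\gamma}(a_0/a_u)\rfloor$. There are at most $1+96K\varepsilon^{-2}\log(\|\mathbf g_0\|/\|\mathbf g_{T-1}\|)$ intervals.

Let $s$ be the last round of an interval. For each earlier round $u$ in that interval, (1) gives
$$\frac1{s-u}\sum_{t=u}^{s-1}\|\mathbf g_t-\mathbf g_u\|^2\le4K\gamma a_s .$$
Suppose $u<u'<s$ and $s-u\le2(s-u')$. Average the inequality $\|\mathbf g_u-\mathbf g_{u'}\|^2\le2\|\mathbf g_u-\mathbf g_t\|^2+2\|\mathbf g_t-\mathbf g_{u'}\|^2$ over $t\in[u',s)$. This yields
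$$\|\mathbf g_u-\mathbf g_{u'}\|^2\le24K\gamma a_s\le\varepsilon^2a_{u'}.$$
Within the interval, the rule therefore adds at most one update from each class $\{u:2^j\le s-u<2^{j+1}\}$, and possibly $\mathbf g_s$. This is at most $2+\log_2T$ updates. ∎

### A.6 PROOF OF PROPOSITION 4.1.1

The local steps form one gradient descent run $\mathbf z_j$, with unit step size on a convex $1$-smooth function $f$. Put $\mathbf u_j=\mathbf z_{j+1}-\mathbf z_j$ and $a_j=\|\mathbf u_j\|^2$. The $a_j$ are nonincreasing.

The standard inequality
$$f(\mathbf x)\ge f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle+\tfrac12\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2$$
gives $f(\mathbf z_j)-f(\mathbf z_{j+1})\ge(a_j+a_{j+1})/2$. By convexity, for $j<s$,
$$\langle\mathbf u_j,\mathbf z_s-\mathbf z_j\rangle\ge f(\mathbf z_j)-f(\mathbf z_s)\ge\tfrac12a_j+(s-j-\tfrac12)a_s .$$
Take $s=(t+1)\tau$ and sum over $t\tau\le j<s$. The left side sums to $\frac12\|\mathbf g_t\|^2+\frac12\sum a_j$, so $\|\mathbf g_t\|^2\ge\tau^2a_s$. Consequently $\tau\sum_{j=\tau}^{\tau T-1}a_j\le\mathcal E$.

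Apply Theorem 3.4.1, with one local step, to $(\mathbf u_j)_{\tau\le j<\tau T}$, and add $\mathbf g_0$ to the resulting subspace. The squared distance of each later $\mathbf g_t$ to this subspace is at most $\tau$ times the sum of the squared distances of its $\tau$ steps. Summing proves the claim. ∎

## B PROOF OF THEOREM 3.4.2

We keep the normalization of Appendix A.1. It suffices to attain each of the three terms of $\Lambda$, capped at one, on a separate instance.

### B.1 INTERPOLATION

For a family of pairs $(\mathbf z_a,\mathbf r_a)$, define the kernel
$$k(a,a')=\langle\mathbf r_a+\zeta\mathbf z_a,\;q\mathbf z_{a'}-\mathbf r_{a'}\rangle .$$
Call the family *admissible* if $\sum_i[k(a_i,a_i)-k(a_i,a_{i+1})]\ge0$ for every finite cycle of indices. Kernels add under orthogonal direct sums.

**Lemma B.1.1** *For an admissible family, there is a loss $f$ with curvature between $-\zeta$ and $q$ such that $\nabla f(\mathbf z_a)=\mathbf r_a$ for all $a$.*

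*Proof.* Put $\mathbf x_a=(q\mathbf z_a-\mathbf r_a)/(q+\zeta)$. The pairs $(\mathbf x_a,\mathbf r_a+\zeta\mathbf z_a)$ are cyclically monotone. Every cyclically monotone relation is contained in the subdifferential of a closed proper convex function $h$ (Rockafellar, 1970, Theorem 24.8).

The envelope $\tilde h(\mathbf z)=\min_{\mathbf x}\{h(\mathbf x)+\frac{q+\zeta}2\|\mathbf z-\mathbf x\|^2\}$ is convex and $(q+\zeta)$-smooth. At $\mathbf z_a$, the minimum is attained at $\mathbf x_a$, so $\nabla\tilde h(\mathbf z_a)=\mathbf r_a+\zeta\mathbf z_a$. Take $f=\tilde h-\frac\zeta2\|\cdot\|^2$. ∎

### B.2 A ROTATING BLOCK

We pair each rotation with a second one that differs by a full turn per round. The server sees the same rotation in both, while their first-order contributions to the kernel cancel. This is a discrete version of the geometric phase in physics.

Regard $\mathbb C$ as $\mathbb R^2$. For $0<\omega\le1$, put
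$$\psi_\omega(u)=\Big(\sqrt{1-\tfrac\omega{2\pi}}\;e^{\mathrm i\omega u},\ \sqrt{\tfrac\omega{2\pi}}\;e^{\mathrm i(\omega-2\pi)u}\Big).$$
For integer $t$, we have $\psi_\omega(t)=e^{\mathrm i\omega t}\psi_\omega(0)$.

Fix an integer $m\ge1$ and numbers $d,\beta>0$ with $md\le1/2$. Set $\omega_l=(m+l)d$ for $1\le l\le m$, and $\alpha^2=\beta/m^3$. Define
$$\mathbf z(u)=d^{-1/2}e^{-du}\big(1,\ \alpha\psi_{\omega_1}(u),\dots,\alpha\psi_{\omega_m}(u)\big),\qquad\mathbf r(u)=\mathbf z(u)-\mathbf z(u+1/\tau).$$

**Lemma B.2.1** *Suppose $\beta\le K(1+b/d)/(500m)$. For each fixed $j\in\{0,\dots,\tau-1\}$, the family $\big(\mathbf z(t+j/\tau),\mathbf r(t+j/\tau)\big)_{0\le t<T}$ is admissible.*

*Proof.* Put $\gamma=e^{-d/\tau}$. A coordinate of frequency $X$ contributes to the kernel with the coefficient
$$\begin{aligned}\kappa(X)&=(1+\zeta-\gamma e^{\mathrm iX/\tau})(q-1+\gamma e^{-\mathrm iX/\tau})\\&=\kappa(0)+(1+\zeta)\gamma(e^{-\mathrm iX/\tau}-1)+(1-q)\gamma(e^{\mathrm iX/\tau}-1).\end{aligned}$$
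Since $d/(2\tau)\le1-\gamma\le d/\tau\le q/2$,
$$\kappa(0)\ge\frac{K(d+b)}{4\tau^2}.$$

The squared amplitudes in $\psi_\omega$ define a random frequency $X\in\{\omega,\omega-2\pi\}$. It has $\mathbb EX=0$ and $\mathbb EX^2\le2\pi\omega$, so $|\mathbb Ee^{\pm\mathrm iX/\tau}-1|\le\pi\omega/\tau^2$. For the $l$-th pair, it follows that
$$\mathbb E\kappa(X)=\kappa(0)+\epsilon_l,\qquad|\epsilon_l|\le4\pi md/\tau^2 .$$

Write $s_t=e^{-dt}$ and $\phi_l(s)=s^{1-\mathrm i(m+l)}$, so that $|\phi_l'|\le3m$ on $(0,1]$. Time differences within the family are integers. Up to a positive factor, the kernel is therefore
$$\kappa(0)s_ts_{t'}+\alpha^2\sum_l\operatorname{Re}\big[(\kappa(0)+\epsilon_l)\,\phi_l(s_t)\overline{\phi_l(s_{t'})}\big].$$

Consider a cycle with successive values $s^1,s^2,\dots$, and let $Q=\sum_i(s^{i+1}-s^i)^2$. The terms containing $\kappa(0)$ contribute at least $\kappa(0)Q/2$ to the cycle sum. The integrals of $\phi_l\overline{\phi_l'}$ between successive values sum to zero. Hence
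$$\Big|\sum_i\phi_l(s^i)\overline{\big(\phi_l(s^i)-\phi_l(s^{i+1})\big)}\Big|=\Big|\sum_i\int_{s^i}^{s^{i+1}}\big(\phi_l(s)-\phi_l(s^i)\big)\overline{\phi_l'(s)}\,ds\Big|\le\tfrac92m^2Q .$$
The cycle sum is thus at least
$$\Big[\frac{K(d+b)}{8\tau^2}-\frac{18\pi\beta md}{\tau^2}\Big]Q\ge0.\qquad∎$$

### B.3 REALIZATION BY TWO CLIENTS

Let $\mathbf z(u)$ now be a direct sum of blocks satisfying Lemma B.2.1. We add one coordinate to separate the local step indices.

At step $j$, give this coordinate the position $y_j=H(1-(1-q/2)^j)$ and the gradient $y_j-y_{j+1}=\frac q2(y_j-H)$. Its contribution to a cycle sum is
$$\tfrac q4\big(\tfrac q2+\zeta\big)\sum_i(y_{j_{i+1}}-y_{j_i})^2 .$$
Cycles with a single value of $j$ have nonnegative sum by Lemma B.2.1. Every other cycle receives a positive multiple of $H^2$. There are finitely many simple cycles on the $T\tau$ indices, and every cycle decomposes into simple ones. The whole family is therefore admissible for large $H$.

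Let $F_1$ interpolate this family, and put $F_2(\mathbf z,y)=F_1(\mathbf z,-y)$. From $(\mathbf z(t),0)$, the two clients reach $(\mathbf z(t+1),\pm y_\tau)$. FedAvg thus has $\mathbf w_t=(\mathbf z(t),0)$ for $0\le t\le T$.

### B.4 THE TWO DETERMINISTIC TERMS

Use $J$ blocks with common $m,\beta$ and decay rates $d=2^i/T$ for $0\le i<J$, where $m2^J\le T$. We repeatedly use
$$\sum_{t<T}e^{-2dt}\asymp1/d,\qquad|1-e^{-x+\mathrm iy}|^2\asymp x^2+y^2\quad(0\le x\le1,\ |y|\le1),$$
where $\asymp$ means equality up to universal factors.

The first coordinate of each block has update energy $\asymp1$. Each rotating pair has update energy $\asymp\alpha^2m^2=\beta/m$. Hence $\mathcal E\le CJ(1+\beta)$.

For each pair, take the complex coefficient of $\mathbf g_t$ along $\psi_\omega(0)$. This gives a row proportional to $(\lambda^t)_{t<T}$, where $\lambda=e^{-d+\mathrm i\omega}$. Let $\mathbf Y$ be the $Jm\times T$ matrix of these rows, normalized to unit length.

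A real rank-$R$ approximation of $\mathbf G_T$ induces an approximation of the unnormalized rows with complex rank at most $R$ and no larger error. Therefore
$$\mathrm{Tail}_R(\mathbf G_T)\ge c\,\frac\beta m\,\mathrm{Tail}_R(\mathbf Y).$$
Summing a geometric series shows that the squared modulus of the inner product of two rows of $\mathbf Y$ is at most
$$\frac{C\,d\,d'}{(d+d')^2+(\omega-\omega')^2}\le2C\int_{\omega'-d'}^{\omega'}\frac{d}{d^2+(\omega-x)^2}\,\mathrm dx .$$
The intervals $(\omega'-d',\omega']$ are pairwise disjoint, also across blocks. The integral over $\mathbb R$ equals $\pi$, so $\|\mathbf Y\mathbf Y^*\|_F^2\le C_1Jm$.

The matrix $\mathbf Y\mathbf Y^*$ has trace $Jm$, and its $R$ largest eigenvalues sum to at most $\sqrt{RC_1Jm}$. Put $M=\lceil4C_1R\rceil$. If $Jm\ge M$, then $\mathrm{Tail}_R(\mathbf Y)\ge Jm/2$, and consequently
$$\rho_R\ge c\min\{1,\beta\}.$$

We make two choices of parameters. Both are valid when $T\ge C_0R$ with $C_0$ large.

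1. Take $J=\lfloor\log_2(T/M)\rfloor$, $m=\lceil M/J\rceil$ and $\beta=K/(500m)$. Then $\rho_R\ge c\min\{1,K\log(T/R)/R\}$. This choice works with $\zeta=0$, so the losses can be convex.
2. Take $J=1$, $m=M$ and $\beta=K(1+bT)/(500M)$. Then $\rho_R\ge c\min\{1,KbT/R\}$.

### B.5 THE NOISE TERM

Assume $\nu>0$. We may also assume $K\le R$, since otherwise the first choice above already gives $\rho_R\ge c$. We first construct a convex instance with
$$\sum_tv_t=T,\qquad\mathcal E\le CKT,\qquad\mathbb E\,\mathrm{Tail}_R(\mathbf G_T)\ge cKT.\tag{7}$$

On $\mathbb R^{T^2}\otimes\mathbb R^T$, let $U$ shift the second factor cyclically. In each round, draw one task $\xi_t$ uniformly from the vectors $\pm\mathbf e_i\otimes\mathbf e_1$. With probability at least $1/2$, all $T$ indices $i$ are distinct.

If $K<200$, let the last local loss be $-\langle\xi_t,\cdot\rangle$ and let all the others vanish. Then $\mathbf g_t=\xi_t$, and (7) holds.

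If $K\ge200$, double the space and define the isometries
$$V_\alpha\mathbf x=\begin{cases}(\cos\alpha\;\mathbf x,\ \sin\alpha\;\mathbf x),&0\le\alpha\le\pi/2,\\(-\cos\alpha\;U\mathbf x,\ \sin\alpha\;\mathbf x),&\pi/2\le\alpha\le\pi.\end{cases}$$
Choose $0=\alpha_0<\dots<\alpha_\tau=\pi$, including $\pi/2$, with gaps $\varphi_j=\alpha_{j+1}-\alpha_j\le2\pi/\tau$. Put $\epsilon=8\pi^2/(K\tau)\le q/2$ and $\gamma=1-\epsilon$.

For each $j$, prescribe the step $\gamma^jV_{\alpha_j}\mathbf x\mapsto\gamma^{j+1}V_{\alpha_{j+1}}\mathbf x$ for all $\mathbf x$. We have $V_{\alpha_j}^{\mathsf T}V_{\alpha_{j+1}}=\cos\varphi_j\,I$. With $\zeta=0$, the kernel is therefore $\gamma^{2j}\langle\mathbf x,\mathbf x'\rangle$ times
$$q(1-\gamma\cos\varphi_j)-(1-2\gamma\cos\varphi_j+\gamma^2)\ge q\epsilon-\epsilon^2-\varphi_j^2\ge0 .$$
Lemma B.1.1 supplies a convex loss for each step. Subtract $\langle(\xi_t,0),\cdot\rangle$ from the last one. Starting from zero, the global model is $(\mathbf x_t,0)$, where
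$$\mathbf x_{t+1}=\theta U\mathbf x_t+\xi_t,\qquad\theta=\gamma^\tau\in[1-80/K,\ e^{-78/K}].$$

Thus $\|\mathbf x_t\|^2=\sum_{j<t}\theta^{2j}$. This is at most $CK$ for all $t\le T$, and at least $cK$ for $t\ge K$. When the indices are distinct, the vectors $\mathbf x_1,\dots,\mathbf x_T$ are mutually orthogonal. The updates at even times $t\in[K,T)$ are then mutually orthogonal, each with squared norm at least $cK$. For large $C_0$ there are at least $R+T/4$ of them, which proves (7).

Finally, add one coordinate with a common linear loss. Choose its slope so that the total energy becomes $\max\{\mathcal E,T/\nu\}$. This adds no noise and cannot decrease $\mathrm{Tail}_R$. The noise share is now at most $\nu$, and $\rho_R\ge c\min\{1,K\nu\}$. ∎

## C PROOF OF THEOREM 3.4.3

We compare the projected run with a time average of the original run. The average is smooth enough to be approximated very accurately by a small subspace.

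Continue the original run beyond $T$, and put $\Delta_0=\|\mathbf w_0-\mathbf w^\circ\|$. Use the windows $[N,2N]$ for $N=1,2,4,\ldots\le T$, and let $J\le1+\log_2T$ be their number. Set
$$k=\lceil\log_2T\rceil+3,\qquad m=\lceil600JkK/\varepsilon\rceil,\qquad\varrho=200kK\Delta_0/m .$$

**Averaging.** Fix a window and let $n=\lceil N/m\rceil$. By Lemma A.2.5, $\|\mathbf g_t\|\le v:=200K\Delta_0/N$ for all $t\ge N$.

Let $H$ be a sum of $k$ independent uniform variables on $\{0,\dots,n-1\}$, and put $\bar{\mathbf w}_t=\mathbb E\,\mathbf w_{t+H}$. Since $H\le kN/m$,
$$\|\mathbf w_{t+H}-\mathbf w_t\|\le\varrho\qquad(t\ge N).\tag{8}$$
Let $\partial$ be the forward difference in $t$. Applied to a uniform average of $n$ consecutive terms, it gives the difference of two terms divided by $n$. Therefore $\|\partial^{k+1}\bar{\mathbf w}_t\|\le(2/n)^kv$.

**The subspace.** Split $(N,2N]$ into at most $m$ blocks of length at most $n$. For each block, with left endpoint $t$, select the vectors
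$$\bar{\mathbf w}_t-\mathbf w_0,\ \partial\bar{\mathbf w}_t,\dots,\partial^k\bar{\mathbf w}_t.$$
Let $\mathbf P$ be an orthonormal basis for the span of $\mathbf g_0$ and the vectors selected in all windows. It has at most $1+Jm(k+1)\le CK\varepsilon^{-1}\log^4T$ columns.

Let $\mathcal A=\mathbf w_0+\operatorname{range}\mathbf P$. For $0\le j\le n$, Newton's forward formula gives
$$\Big\|\bar{\mathbf w}_{t+j}-\sum_{i=0}^k\binom ji\partial^i\bar{\mathbf w}_t\Big\|\le\binom j{k+1}\Big(\frac2n\Big)^kv .$$
The right side vanishes if $n=1$. Otherwise $n\le2N/m$, and it is at most
$$\frac{nv\,2^k}{(k+1)!}\le\frac{\varrho\,2^{k+1}}{(k+1)!}\le\frac\varrho T.$$
The last step uses $4^j/j!\le11$ for all $j$. Thus $\operatorname{dist}(\bar{\mathbf w}_t,\mathcal A)\le\varrho/T$ throughout the window.

**Tracking.** Let $\Pi$ be the projection onto $\mathcal A$, so that $\mathbf x_{t+1}=\Pi S(\mathbf x_t)$. For every $\mathbf y$,
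$$\|\Pi\mathbf y-\bar{\mathbf w}_{t+1}\|^2\le\|\mathbf y-\bar{\mathbf w}_{t+1}\|^2+\operatorname{dist}(\bar{\mathbf w}_{t+1},\mathcal A)^2 .$$
Take $\mathbf y=S(\mathbf x_t)$ and add the variance of $\mathbf w_{t+1+H}$ to both sides. With $Q_t=\mathbb E\|\mathbf x_t-\mathbf w_{t+H}\|^2$, nonexpansiveness of $S$ gives
$$Q_{t+1}\le\mathbb E\|S(\mathbf x_t)-S(\mathbf w_{t+H})\|^2+\varrho^2/T^2\le Q_t+\varrho^2/T^2\qquad(N\le t<2N).$$
Using (8) twice, for $t\in[N,2N]$ we obtain
$$\|\mathbf x_t-\mathbf w_t\|\le\sqrt{Q_t}+\varrho\le\sqrt{Q_N}+2\varrho\le\|\mathbf x_N-\mathbf w_N\|+3\varrho .$$
Since $\mathbf g_0$ lies in the subspace, $\mathbf x_1=\mathbf w_1$. Summing over the windows gives $\|\mathbf x_t-\mathbf w_t\|\le3J\varrho\le\varepsilon\Delta_0$ for all $t\le T$. ∎
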